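\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Global Convergence without a CFL Condition for an Eigenpair Iteration with Asymptotic Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
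Wang and Zhou proposed a predictor--corrector scheme that computes the lowest eigenpairs of a discretized self-adjoint operator without orthogonalization. They proved convergence to the target eigenspace, with no rate, for initial data near the solution and time steps limited by the largest discrete eigenvalue $\lambda_{\max}$. We prove that the same scheme converges exponentially to the target eigenspace from almost every initial value whose Gram matrix is at most the identity. The steps need only be nonsummable and satisfy $\sup_n\tau_n<2/|\lambda_1|$, where $\lambda_1$ is the smallest eigenvalue. This bound does not degenerate under mesh refinement, and the constant $2$ is optimal. For a negative definite operator, the initial Gram matrix may be arbitrary. Under an explicit mesh-independent step bound, we also obtain explicit rates for every initial value in the quasi-Stiefel set that has a nonsingular overlap with the target. A cyclic choice of steps then reduces the energy error by a factor $\varepsilon$ in $O(\log\lambda_{\max}\,\log(1/\varepsilon))$ steps, and this order is optimal in the worst case.
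\end{abstract}

\section{Introduction}

Electronic structure models and other applications require an orthonormal set of eigenvectors for the $N$ lowest eigenvalues of a self-adjoint differential operator. After discretization, one has to treat a symmetric operator $H$ whose lowest eigenvalues settle down as the mesh is refined, while its largest eigenvalue $\lambda_{\max}$ tends to infinity. An iteration for this problem should not need a good initial guess, and its time steps should not be dictated by $\lambda_{\max}$. When $N$ is large, it is also desirable to avoid repeated orthogonalization.

Gradient flows are one source of such iterations. Dai, Wang, and Zhou \cite{DWZ} introduced a midpoint scheme that keeps orthonormal data orthonormal, and proved its local convergence. A componentwise variant is unconditionally energy stable \cite{WCKS}. The quasi-Grassmannian gradient flow of Wang and Zhou \cite{WZflow} admits nonorthogonal data and restores orthogonality in the limit. In finite dimensions it is Oja's flow for $-H$. For negative definite $H$, this flow converges to the target eigenspace whenever the initial overlap with that space is nonsingular \cite{YHM}; see \cite{TO} for general matrices.

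In \cite{WZ}, Wang and Zhou discretized this flow by a midpoint predictor and an implicit corrector. Their main result \cite[Theorem 4.5]{WZ} gives energy decay and convergence to the target eigenspace under four restrictions:
\begin{enumerate}
\item[(R1)] the initial value $U_0$ lies in an unquantified neighborhood of the solution;
\item[(R2)] the steps are sufficiently small, and in particular obey the Courant--Friedrichs--Lewy (CFL) type condition $\tau_n<2/(\lambda_{\max}-\lambda_1)$;
\item[(R3)] every eigenvector occurring in $U_0$ has a negative eigenvalue, which for generic $U_0$ means $\lambda_{\max}<0$;
\item[(R4)] the initial Gram matrix satisfies $0<\langle U_0,U_0\rangle\le I_N$.
\end{enumerate}
A rate is obtained there only for the orthogonality error, and the removal of (R4) is stated as an open question in \cite[Section 5]{WZ}. Mesh-independent steps have been achieved by changing the iteration: the method of Chu et al.\ \cite{CDWZ} and the subsequent method of Wang and Zhou \cite{WZinv} are built on the inverse operator. Their convergence theory identifies the limit through an upper bound on the initial energy. For Riemannian steepest descent, Alimisis and Vandereycken \cite{AV} proved explicit rates in a large neighborhood of the solution, with orthonormal iterates and with steps tied to the width of the spectrum.

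We keep the scheme of \cite{WZ} unchanged and prove the following.
\begin{itemize}
\item \emph{Global convergence} (Theorem \ref{thm:main}). Restrictions (R1)--(R3) can be removed together. If $\sum_n\tau_n=\infty$ and $\sup_n\tau_n<2/|\lambda_1|$, the iterates converge exponentially for every initial value satisfying (R4). For almost every such value, the limit is an orthonormal basis of the target eigenspace. If $\lambda_{\max}<0$, then (R4) can be removed as well. This answers the question of \cite{WZ} for the implicit scheme under the sign assumption made there.
\item \emph{Explicit rates} (Theorems \ref{thm:rate} and \ref{thm:cyclic}). Every initial value satisfying (R4) and having a nonsingular overlap with the target is attracted at an explicit rate, once the steps are below an explicit mesh-independent bound. With cyclic steps, the number of steps grows like $\log\lambda_{\max}$. Under (R2) it grows at least linearly in $\lambda_{\max}$.
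\item \emph{Sharpness} (Section \ref{sec:examples}). The constant $2$ cannot be increased, (R3) and (R4) cannot both be dropped, and the logarithmic growth cannot be improved in the worst case.
\end{itemize}

Several tools are borrowed. Preservation of the Gram matrix by the predictor is due to \cite{DWZ}, and testing the corrector with eigenvectors of the Gram matrix is an idea of \cite{WZ}. Convergence of the whole sequence follows the {\L}ojasiewicz method \cite{AMA}. For saddle points we use the classical invariant cone argument \cite{Shub} and the covering strategy of \cite{Lee}, which was extended to varying steps in \cite{MB}. Those results concern iterated maps. Our scheme is not known to be single valued for large steps, so we give a direct proof. Lemma \ref{lem:PL} is a discrete, nonorthogonal counterpart of the convexity-type inequalities in \cite{AV}. Geometric step sequences go back to the alternating direction method \cite{PR}, and are used for linear imaginary time evolution in \cite{Zima}.

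Section \ref{sec:setting} fixes the setting. Section \ref{sec:scheme} recalls the scheme and proves solvability and energy decay. Section \ref{sec:conv} contains the convergence theorems, Section \ref{sec:examples} the examples, and Section \ref{sec:concl} some closing comments. Auxiliary results are proved in Appendix \ref{app}.

\section{Problem setting}\label{sec:setting}

Let $H$ be a self-adjoint operator on a real Euclidean space of dimension $m>N$, with eigenvalues $\lambda_1\le\dots\le\lambda_m=\lambda_{\max}$ and orthonormal eigenvectors $v_1,\dots,v_m$. As in \cite{WZ}, we assume throughout that
\[
\lambda_N<0,\qquad \lambda_N<\lambda_{N+1}.
\]
The first condition is met after a shift that involves only the low part of the spectrum. We use coordinates in the eigenbasis. Then $H=\diag(\lambda_i)$, a block of $N$ vectors is a matrix $U\in\R^{m\times N}$, and its Gram matrix $\langle U,U\rangle$ is $U^\top U$. We write $\|\cdot\|$, $\|\cdot\|_2$, and $|\cdot|$ for the Frobenius, spectral, and Euclidean norms. For a symmetric matrix $S$, the positive part $S_+$ and the absolute value $|S|$ are defined spectrally.

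The energy and the extended Grassmannian gradient are
\[
E(U)=\tfrac12\tr(U^\top HU),\qquad \nabla_GE(U)=HU-UU^\top HU=p(U)+q(U),
\]
where
\[
p(U)=\A_UU,\qquad \A_U=HUU^\top-UU^\top H,\qquad q(U)=HU(I_N-U^\top U).
\]
The matrix $\A_U$ is skew-symmetric. With $V_*=(v_1,\dots,v_N)$ and $\mathcal O^N$ the orthogonal group, the target is $[V_*]=\{V_*Q:Q\in\mathcal O^N\}$. Table \ref{tab} lists the remaining notation. Note that $0<\gamma\le|\lambda_N|\le\ell$.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\ell$ & $|\lambda_1|$\\
$\gamma$ & $\min\{\lambda_{N+1},0\}-\lambda_N$\\
$\Gamma$ & $\lambda_{\max}-\lambda_1$\\
$e(U)$ & energy error $E(U)-E(V_*)$\\
$s(U)$ & overlap $\sigma_{\min}(V_*^\top U)^2$\\
$\dist([U],[V_*])$ & $\min_{Q\in\mathcal O^N}\|UQ-V_*\|$\\
$\B_r$ & $\{U:\|U\|_2\le r\}$; $\B_1$ is the closure of the quasi-Stiefel set (R4)\\
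$\D$ & admissible initial data: $\R^{m\times N}$ if $\lambda_{\max}<0$, and $\B_1$ otherwise\\
\bottomrule
\end{tabular}
\end{table}

The model case is a conforming finite element discretization of $-\frac12\Delta+V_{\rm ext}$ on a quasi-uniform mesh of size $h$. There $\Gamma$ is of order $h^{-2}$, whereas $\ell$ and $\gamma$ converge as $h\to0$. So do $e(U_0)$ and $s(U_0)$ if the initial data converge in $H^1_0$. We therefore call a quantity \emph{mesh independent} if it depends only on $N$, $\ell$, $\gamma$, $e(U_0)$, and $s(U_0)$.

\begin{lemma}\label{lem:energy}
Let $U\in\B_1$, $X=UU^\top$, $D=I_N-U^\top U$, and $\mu=\min\{\lambda_{N+1},0\}$. Then
\begin{equation}\label{eq:decomp}
2e(U)=\sum_{j\le N}(\mu-\lambda_j)(1-X_{jj})+\sum_{i>N}(\lambda_i-\mu)X_{ii}+|\mu|\tr D,
\end{equation}
and all terms on the right are nonnegative. Moreover,
\begin{equation}\label{eq:coercive}
\tr(U^\top H_+U)\le2e(U),\qquad
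\dist([U],[V_*])^2\le2\big(N-\|V_*^\top U\|^2\big)\le\frac{4e(U)}\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The identity follows from $\tr D=N-\tr X$, and the signs from $0\le X\le I$ and $D\ge0$. The second sum in \eqref{eq:decomp} is at least $\tr(H_+X)$, and the first is at least $\gamma(N-\|V_*^\top U\|^2)$. If $\sigma_j\in[0,1]$ are the singular values of $V_*^\top U$, then $\dist([U],[V_*])^2=\|U\|^2+N-2\sum_j\sigma_j\le2N-2\sum_j\sigma_j^2$.
\end{proof}

\section{The iterative method with large time steps}\label{sec:scheme}

\subsection{Iterative scheme}

In terms of the midpoint $W_n=(U_n+\hat U_{n+1})/2$, the scheme \cite[(3.1)]{WZ} with steps $\tau_n>0$ reads
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
&U_n=W_n+\tfrac{\tau_n}2p(W_n),\qquad \hat U_{n+1}=W_n-\tfrac{\tau_n}2p(W_n)&&\text{(predictor)},\\
&U_{n+1}+\tau_nq(U_{n+1})=\hat U_{n+1}&&\text{(corrector)}.
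\end{aligned}\right.
\end{equation}
These equations may have several solutions. Our results hold for every choice that respects a natural norm bound.

\begin{definition}
Let $U_0\in\D$ and $r=\max\{1,\|U_0\|_2\}$. A \emph{trajectory} from $U_0$ is a sequence that solves \eqref{eq:scheme} and satisfies $U_n\in\B_r$ for all $n$.
\end{definition}

Thus $r>1$ occurs only if $\lambda_{\max}<0$. The sequences studied in \cite{WZ} are trajectories with $r=1$, by \cite[Theorem 3.4]{WZ}. Along a trajectory we write
\[
X_n=U_nU_n^\top,\quad Y_n=W_nW_n^\top,\quad D_n=I_N-U_n^\top U_n,\quad e_n=e(U_n),\quad s_n=s(U_n).
\]

\subsection{Solvability}

\begin{lemma}\label{lem:pred}
The predictor equation has a solution for every $U_n$ and every $\tau_n>0$. With $Z_n=\frac{\tau_n}2p(W_n)$, every solution satisfies
\begin{equation}\label{eq:gram}
\hat U_{n+1}^\top\hat U_{n+1}=U_n^\top U_n=W_n^\top W_n+Z_n^\top Z_n
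\end{equation}
and, for every function $f:\R\to\R$,
\begin{equation}\label{eq:f}
\tr\big(U_n^\top f(H)U_n\big)-\tr\big(\hat U_{n+1}^\top f(H)\hat U_{n+1}\big)
=\tau_n\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j)\big)(\lambda_i-\lambda_j)(Y_n)_{ij}^2 .
\end{equation}
In particular, $E(U_n)-E(\hat U_{n+1})=\frac{\tau_n}2\|\A_{W_n}\|^2$. If $U_n\in\B_1$, then also
\begin{equation}\label{eq:mid}
W_n^\top W_n\ge U_n^\top U_n-\tfrac12\tau_ne_nI_N,\qquad \tr(W_n^\top H_+W_n)\le2e_n .
\end{equation}
\end{lemma}

\begin{proof}
Skew-symmetry gives $\|(I+\frac{\tau_n}2\A_W)^{-1}\|_2\le1$. Hence the continuous map $W\mapsto(I+\frac{\tau_n}2\A_W)^{-1}U_n$ sends $\B_{\|U_n\|_2}$ into itself, and Brouwer's theorem provides $W_n$.

We have $U_n=W_n+Z_n$ and $\hat U_{n+1}=W_n-Z_n$, and $W_n^\top Z_n$ is skew-symmetric. This proves \eqref{eq:gram}. Since $(\A_{W_n})_{ij}=(\lambda_i-\lambda_j)(Y_n)_{ij}$, the left side of \eqref{eq:f} equals
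\[
4\tr\big(W_n^\top f(H)Z_n\big)=2\tau_n\sum_{i,j}f(\lambda_i)(\lambda_i-\lambda_j)(Y_n)_{ij}^2 .
\]
Symmetrizing in $i$ and $j$ gives \eqref{eq:f}, and $f(t)=t$ gives the energy identity.

If $U_n\in\B_1$, then $W_n,\hat U_{n+1}\in\B_1$ and $0\le e(\hat U_{n+1})\le e_n$. Thus $\|Z_n\|^2\le\frac14\tau_n^2\|\A_{W_n}\|^2\le\frac12\tau_ne_n$, which gives the first part of \eqref{eq:mid}. The second follows from \eqref{eq:coercive} for $U_n$ and $\hat U_{n+1}$ and the convexity of $V\mapsto\tr(V^\top H_+V)$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every $U_0\in\D$ and all positive steps $\tau_n$, a trajectory exists, and every finite piece of a trajectory can be continued. If $\lambda_{\max}<0$, every sequence solving \eqref{eq:scheme} is a trajectory.
\end{theorem}

\begin{proof}
Put $\psi_t(V)=V+tq(V)$ for $t\ge0$. If $x$ is a unit eigenvector of $V^\top V$ for the eigenvalue $\sigma^2=\|V\|_2^2$, then $\psi_t(V)x=(I+t(1-\sigma^2)H)Vx$. Therefore
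\begin{equation}\label{eq:outward}
\|\psi_t(V)\|_2\ge\|V\|_2\quad\text{if }\|V\|_2=1,\text{ or if }\|V\|_2\ge1\text{ and }\lambda_{\max}<0 .
\end{equation}
In particular, $\psi_t(\partial\B_r)$ never meets the interior of $\B_r$. By homotopy invariance of the Brouwer degree \cite[Chapter 1]{Deimling}, the map $\psi_t$ on $\B_r$ has degree one at every interior point of $\B_r$. The compact set $\psi_t(\B_r)$ therefore contains $\B_r$.

If $U_n\in\B_r$, Lemma \ref{lem:pred} gives $\hat U_{n+1}\in\B_r$, so the corrector equation has a solution in $\B_r$. If $\lambda_{\max}<0$, then \eqref{eq:outward} excludes solutions outside $\B_r$.
\end{proof}

\subsection{Energy decay}

The corrector can increase $E$ when the Gram matrix has an eigenvalue above one. We compensate for this with a penalty, and set
\[
F(U)=E(U)+\ell\tr\big[(U^\top U-I_N)_+\big],\qquad
\rho_n^2=\tfrac12\|\A_{W_n}\|^2+\big\|HU_{n+1}|D_{n+1}|^{1/2}\big\|^2 .
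\]
On $\B_1$ we have $F=E$.

\begin{theorem}\label{thm:decay}
Every step of a trajectory with $\tau_n\le2/\ell$ satisfies
\begin{equation}\label{eq:decay}
F(U_n)-F(U_{n+1})\ge\tau_n\Big(1-\frac{\tau_n\ell}2\Big)\rho_n^2
\end{equation}
and
\begin{equation}\label{eq:steps}
\begin{gathered}
\|U_{n+1}-U_n\|\le\sqrt3\,r\tau_n\rho_n,\qquad
\|U_{n+1}-W_n\|\le\sqrt{3/2}\,r\tau_n\rho_n,\\
\|X_{n+1}-Y_n\|\le\sqrt6\,r^2\tau_n\rho_n .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:pred} gives $F(U_n)-F(\hat U_{n+1})=\frac{\tau_n}2\|\A_{W_n}\|^2$. For the corrector, multiply on the right by an orthogonal matrix so that $D_{n+1}=\diag(d_j)$, where $d_j\le1$. The entries of $\hat U_{n+1}$ and $U_{n+1}$ are then related by
\begin{equation}\label{eq:entry}
\hat u_{ij}=(1+\tau_n\lambda_id_j)u_{ij}.
\end{equation}
Let $\chi_j=1$ if $d_j<0$ and $\chi_j=0$ otherwise. Every symmetric $S$ satisfies $\tr S_+\ge\sum_j\chi_jS_{jj}$, with equality for $S=-D_{n+1}$. Hence
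\begin{align*}
F(\hat U_{n+1})-F(U_{n+1})&\ge\sum_{i,j}\Big(\frac{\lambda_i}2+\ell\chi_j\Big)(\hat u_{ij}^2-u_{ij}^2)\\
&=\tau_n\sum_{i,j}(\lambda_i+2\ell\chi_j)\lambda_id_j\Big(1+\frac{\tau_n\lambda_id_j}2\Big)u_{ij}^2 .
\end{align*}
If $d_j\ge0$, then $\chi_j=0$ and $\lambda_id_j\ge-\ell$. If $d_j<0$, then $r>1$ and all $\lambda_i$ are negative, so $\lambda_id_j=|\lambda_i||d_j|$ and $\lambda_i+2\ell\ge|\lambda_i|$. In both cases the summand is at least $(1-\tau_n\ell/2)\lambda_i^2|d_j|u_{ij}^2$. Adding the contribution of the predictor proves \eqref{eq:decay}.

Since $\|W_n\|_2\le r$ and $|d_j|\le r^2$, we have
\[
\|Z_n\|\le\tfrac12r\tau_n\|\A_{W_n}\|,\qquad \|q(U_{n+1})\|\le r\big\|HU_{n+1}|D_{n+1}|^{1/2}\big\| .
\]
The first two bounds in \eqref{eq:steps} follow by the Cauchy--Schwarz inequality. The third follows from $\|X_{n+1}-Y_n\|\le2r\|U_{n+1}-W_n\|$.
\end{proof}

Uniqueness is not needed for convergence, but it also holds under a mesh-independent condition. The proof is in Appendix \ref{app}.

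\begin{proposition}\label{prop:unique}
Let $\kappa I_N\le U_n^\top U_n\le I_N$ with $\kappa>0$, and let $\tau_n\le\kappa/(5N\ell+10e_n)$. Then the predictor equation has exactly one solution, and the corrector equation has exactly one solution in $\B_1$.
\end{proposition}

\section{Convergence}\label{sec:conv}

\subsection{Global convergence}

In this subsection the steps satisfy
\begin{equation}\label{eq:tau}
\bar\tau:=\sup_n\tau_n<\frac2{|\lambda_1|},\qquad t_n:=\sum_{k<n}\tau_k\longrightarrow\infty .
\end{equation}
We call $\bar U\in\D$ an \emph{equilibrium} if $\A_{\bar U}=0$ and $q(\bar U)=0$. Equivalently, $\bar U$ is a zero of
\[
\mathcal R(U)=\|\A_U\|^2+\big\|HU|I_N-U^\top U|^{1/2}\big\|^2 .
\]
Three lemmas, proved in Appendix \ref{app}, prepare the main theorem. The first is a {\L}ojasiewicz-type inequality. Let $\mathcal C$ be the finite set of the numbers $\frac12\sum_{i\in S}\lambda_i$ with $S\subset\{1,\dots,m\}$.

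\begin{lemma}\label{lem:loj}
There is a constant $C$, depending only on $H$, such that $\dist(F(U),\mathcal C)\le C\mathcal R(U)$ for all $U\in\D$.
\end{lemma}

The second shows that, at an equilibrium, the linearized predictor and corrector never act against each other.

\begin{lemma}\label{lem:lin}
Let $\bar U$ be an equilibrium and $\nu=\max\{0,\lambda_{\max}(\bar U^\top H\bar U)\}$. The derivatives $q'(\bar U)$ and $p'(\bar U)$ are upper triangular in a common basis of $\R^{m\times N}$. Their respective diagonal entries $\alpha_k$ and $\beta_k$ satisfy
\[
\alpha_k\beta_k\ge0,\qquad \alpha_k\ge-\max\{\ell,2\nu\}.
\]
If $\bar U\notin[V_*]$, then $\alpha_k+\beta_k<0$ for some $k$.
\end{lemma}

The third turns this structure into a statement about measure.

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:tau}. Let $\bar U\notin[V_*]$ be an equilibrium such that $\liminf_n\tau_n\alpha_k>-2$ for every $k$. Then $\bar U$ has an open neighborhood $\mathcal U$ such that the initial values of all trajectories with a limit in $\mathcal U$ form a Lebesgue null set.
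\end{lemma}

\begin{theorem}\label{thm:main}
Let the steps satisfy \eqref{eq:tau}.
\begin{enumerate}
\item[(i)] For every $U_0\in\D$, every trajectory from $U_0$ satisfies \eqref{eq:decay} and converges to an equilibrium $\bar U$. There are constants $C,c>0$, which may depend on the trajectory, such that
\[
\|U_n-\bar U\|+\|\nabla_GE(U_n)\|\le C\exp(-ct_n).
\]
If $\lambda_{\max}<0$ and $U_0$ has full column rank, then $\bar U^\top\bar U=I_N$.
\item[(ii)] There is a Lebesgue null set $\mathcal N\subset\D$, depending only on $H$, $N$, and the step sequence, such that every trajectory from $U_0\in\D\setminus\mathcal N$ has a limit $V_*Q$ with $Q\in\mathcal O^N$. For these trajectories,
\[
\|U_n-V_*Q\|+\|I_N-U_n^\top U_n\|+|E(U_n)-E(V_*)|\le C\exp(-ct_n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Positive constants may change from line to line. The function $F$ is bounded on $\B_r$. By \eqref{eq:decay}, the values $F(U_n)$ decrease to a limit $F_\infty$, and $\sum_n\tau_n\rho_n^2<\infty$. Since $t_n\to\infty$, we have $\liminf_n\rho_n=0$. From $\|\A_{U_{n+1}}\|\le\|\A_{W_n}\|+\Gamma\|X_{n+1}-Y_n\|$ and \eqref{eq:steps} we obtain
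\begin{equation}\label{eq:res}
\mathcal R(U_{n+1})\le C\rho_n^2 .
\end{equation}
Lemma \ref{lem:loj} now shows that $F_\infty\in\mathcal C$. Put $f_n=F(U_n)-F_\infty$. As $\mathcal C$ is finite, for large $n$ we have
\[
f_{n+1}=\dist(F(U_{n+1}),\mathcal C)\le C\rho_n^2 .
\]
Then \eqref{eq:decay} gives $f_n\ge(1+c\tau_n)f_{n+1}$. The steps are bounded, so $f_n\le C\exp(-2ct_n)$ with a new $c>0$.

For an integer $j\ge0$, let $\mathcal I_j=\{n:j\le t_n<j+1\}$. Then $\sum_{n\in\mathcal I_j}\tau_n\le1+\bar\tau$, and \eqref{eq:decay} gives $\sum_{n\in\mathcal I_j}\tau_n\rho_n^2\le C\exp(-2cj)$. By \eqref{eq:steps} and the Cauchy--Schwarz inequality,
\[
\sum_{n\in\mathcal I_j}\|U_{n+1}-U_n\|\le C\exp(-cj).
\]
Summing over $j\ge\lfloor t_n\rfloor$ shows that $U_n$ has a limit $\bar U$ with $\|U_n-\bar U\|\le C\exp(-ct_n)$. By \eqref{eq:res}, $\mathcal R(\bar U)=0$. Thus $\nabla_GE(\bar U)=0$, and the gradient bound follows because $\nabla_GE$ is Lipschitz on $\B_r$.

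Suppose that $\lambda_{\max}<0$. Let $g_n$ be the smallest eigenvalue of $U_n^\top U_n$. If $g_{n+1}\le1$ and $x$ is a corresponding unit eigenvector, then \eqref{eq:gram} and $\tau_n\ell<2$ give
\[
g_n\le|\hat U_{n+1}x|^2=\big|\big(I+\tau_n(1-g_{n+1})H\big)U_{n+1}x\big|^2\le g_{n+1}.
\]
Hence $\min\{1,g_n\}$ is nondecreasing. If $U_0$ has full column rank, so does $H\bar U$, and $q(\bar U)=0$ forces $\bar U^\top\bar U=I_N$.

(ii) The boundary of the convex set $\D$ is a null set. Let $\mathcal E$ be the set of limits outside $[V_*]$ of trajectories that start in the interior of $\D$. Fix $\bar U\in\mathcal E$ and such a trajectory converging to it. We claim that the number $\nu$ of Lemma \ref{lem:lin} satisfies
\begin{equation}\label{eq:nu}
\limsup_{n\to\infty}2\tau_n\nu\le1 .
\end{equation}
If $\lambda_{\max}<0$, then $\nu=0$. Otherwise $D_0>0$, and $D_n\ge0$ for all $n$. With $R_{n+1}=U_{n+1}^\top HU_{n+1}$, the corrector equation and \eqref{eq:gram} give (compare \cite[(4.3)]{WZinv})
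\begin{equation}\label{eq:D}
D_n=D_{n+1}-\tau_n(R_{n+1}D_{n+1}+D_{n+1}R_{n+1})-\tau_n^2D_{n+1}U_{n+1}^\top H^2U_{n+1}D_{n+1}.
\end{equation}
If $D_{n+1}x=0$, then $x^\top D_nx=0$. By induction, $D_n>0$ for all $n$. Now test \eqref{eq:D} with an eigenvector $x$ for the largest eigenvalue of $R_{n+1}$:
\[
0<x^\top D_nx\le\big(1-2\tau_n\lambda_{\max}(R_{n+1})\big)\,x^\top D_{n+1}x .
\]
Thus $2\tau_n\lambda_{\max}(R_{n+1})<1$. Since $R_{n+1}\to\bar U^\top H\bar U$ and the steps are bounded, \eqref{eq:nu} follows.

By Lemma \ref{lem:lin} and \eqref{eq:nu}, $\liminf_n\tau_n\alpha_k\ge-\max\{\bar\tau\ell,1\}>-2$ for every $k$. So Lemma \ref{lem:cone} applies at each point of $\mathcal E$. Countably many of the resulting neighborhoods cover $\mathcal E$. Let $\mathcal N$ be the union of their null sets and the boundary of $\D$. Every trajectory from $\D\setminus\mathcal N$ has its limit in $[V_*]$, and the stated estimate follows from (i) by Lipschitz continuity on $\B_r$.
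\end{proof}

\begin{remark}
Any nonzero block is brought into $\B_1$ by dividing it by its Frobenius norm, so the condition $U_0\in\D$ involves no orthogonalization. In part (ii), the steps are fixed before $U_0$ is drawn. Part (i) and Theorem \ref{thm:rate} below also cover adaptively chosen steps.
\end{remark}

\subsection{Explicit rates}

We now take $U_0\in\B_1$ and prove estimates with explicit constants and no exceptional set. The next two lemmas are also proved in Appendix \ref{app}. The first keeps the overlap away from zero.

\begin{lemma}\label{lem:overlap}
Consider a trajectory from $U_0\in\B_1$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\kappa:=\|V_*^\top U_0\|^2-(N-1)>0$, and $\tau_n<2/\ell$ for all $n$.
\item[(b)] $\kappa:=s_0/4>0$, and for all $n$,
\begin{equation}\label{eq:delta}
\tau_n\le\delta:=\frac{s_0}{72\,\ell}\sqrt{\frac\gamma{\gamma+e_0}}\,.
\end{equation}
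\end{enumerate}
Then $s_n\ge\kappa$ for all $n$.
\end{lemma}

The second bounds the energy error by the dissipation, up to the energy in the high modes,
\[
E_\Lambda(U)=\frac12\sum_{\lambda_i>\Lambda}\lambda_i|U^\top v_i|^2 .
\]

\begin{lemma}\label{lem:PL}
Consider a step of a trajectory in $\B_1$ with $\tau_n\le2/\ell$ and $s_{n+1}\ge\kappa>0$. For every $\Lambda\ge\ell$,
\[
\kappa^2e_{n+1}\le4\Big(\frac1\gamma+\min\{\Gamma,2\Lambda\}\,\tau_n^2\Big)\rho_n^2+2\kappa E_\Lambda(U_{n+1}).
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
Under condition (a) or (b) of Lemma \ref{lem:overlap}, every trajectory satisfies
\begin{equation}\label{eq:rate}
\frac\gamma4\dist([U_n],[V_*])^2\le e_n\le e_0\prod_{k<n}\left(1+\frac{\kappa^2\gamma\tau_k(1-\tau_k\ell/2)}{4(1+\gamma\Gamma\tau_k^2)}\right)^{-1}.
\end{equation}
If the steps also satisfy \eqref{eq:tau}, the trajectory converges to a point of $[V_*]$.
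\end{theorem}

\begin{proof}
By Lemma \ref{lem:overlap}, Lemma \ref{lem:PL} applies at every step. Take $\Lambda\ge\max\{\ell,\lambda_{\max}\}$, so that $E_\Lambda=0$. Then $\rho_k^2\ge\kappa^2\gamma e_{k+1}/(4+4\gamma\Gamma\tau_k^2)$. Inserting this in \eqref{eq:decay} and using \eqref{eq:coercive} gives \eqref{eq:rate}. Under \eqref{eq:tau} the product tends to zero, so the limit given by Theorem \ref{thm:main}(i) lies in $[V_*]$.
\end{proof}

\begin{remark}
Case (a) already covers all data of \cite[Theorem 4.5]{WZ}. Let $\mathcal V_0$ be the span of the eigenvectors occurring in $U_0$, and let $\gamma^0$ be the constant $\gamma$ for $H|_{\mathcal V_0}$, with $\gamma^0=|\lambda_N|$ if $\dim\mathcal V_0=N$. In \cite{WZ}, $e_0$ is at most half the least energy error on an annulus of outer radius below one around $[V_*]$. Shrinking $v_N$, or rotating it toward the next eigenvector in $\mathcal V_0$, shows that this least error is at most $\gamma^0/2$. Then \eqref{eq:coercive}, applied in $\mathcal V_0$, gives (a) with $\kappa\ge1/2$.
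\end{remark}

On fine meshes the constant step $(\gamma\Gamma)^{-1/2}$ is allowed, and \eqref{eq:rate} gives $e_n\le\varepsilon e_0$ after $O(\kappa^{-2}\sqrt{\Gamma/\gamma}\,\log(1/\varepsilon))$ steps. Cycling through the scales of the spectrum replaces the square root by a logarithm.

\begin{theorem}\label{thm:cyclic}
Let $U_0\in\B_1$ with $V_*^\top U_0$ nonsingular, and let $\delta$ be as in \eqref{eq:delta}. Choose
\[
\Lambda\ge\max\Big\{\frac1\delta,\ \frac{20(N\ell+2e_0)}{s_0}\Big\},\qquad
J=\max\Big\{1,\Big\lceil\log_2\frac\Gamma\Lambda\Big\rceil\Big\},\qquad
\tau_n=\frac{2^{-(n\bmod J)}}\Lambda .
\]
Then there is exactly one trajectory from $U_0$, and
\[
e_{kJ}\le2e_0\Big(1+\frac{s_0^2\gamma}{80\Lambda}\Big)^{-k},\qquad k=0,1,2,\dots
\]
In particular, for the least admissible $\Lambda$ and $0<\varepsilon\le1/2$, at most $CJ\log(1/\varepsilon)$ steps give $e_n\le\varepsilon e_0$, where $C$ is mesh independent.
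\end{theorem}

\begin{proof}
Put $\kappa=s_0/4$. Lemma \ref{lem:overlap}(b) gives $s_n\ge\kappa$, and hence $U_n^\top U_n\ge\kappa I_N$. Since $e_n\le e_0$, uniqueness follows from Proposition \ref{prop:unique}. We also note that $\Lambda\ge72\ell\ge72\gamma$ and $e_0\le\kappa\Lambda/10$.

We first treat the high modes. Let $\lambda_i>\Lambda$ and $B=\lambda_iW_n^\top W_n-W_n^\top HW_n$. By \eqref{eq:mid}, we have $W_n^\top W_n\ge\frac{19}{20}\kappa I_N$ and $-\ell I_N\le W_n^\top HW_n\le\frac15\kappa\Lambda I_N$. Hence
\[
\tfrac12\kappa\lambda_iI_N\le B\le2\lambda_iI_N .
\]
The $i$th row of \eqref{eq:scheme} reads
\[
U_{n+1}^\top v_i=(I_N+\tau_n\lambda_iD_{n+1})^{-1}\big(I_N-\tfrac{\tau_n}2B\big)\big(I_N+\tfrac{\tau_n}2B\big)^{-1}U_n^\top v_i .
\]
Since $D_{n+1}\ge0$ and $B\ge0$, the norm of this row never increases. Every cycle contains a step with $1<\tau_n\lambda_i\le2$. In that step the eigenvalues $t$ of $\frac{\tau_n}2B$ lie in $[\kappa/4,2]$, where
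\[
\Big(\frac{1-t}{1+t}\Big)^2=1-\frac{4t}{(1+t)^2}\le1-\frac\kappa2 .
\]
Thus $E_\Lambda(U_n)$ is nonincreasing, and $b_k=E_\Lambda(U_{kJ})$ satisfies
\begin{equation}\label{eq:high}
\kappa b_k\le2(b_k-b_{k+1}).
\end{equation}

Next let $a_k=e_{kJ}$. Apply Lemma \ref{lem:PL} and \eqref{eq:decay} at $n=kJ$, where $\tau_n=1/\Lambda$. Since $e_n$ and $E_\Lambda(U_n)$ are nonincreasing,
\[
\kappa^2a_{k+1}\le\frac{4(1/\gamma+2/\Lambda)\Lambda}{1-\ell/(2\Lambda)}(a_k-a_{k+1})+2\kappa b_k
\le\frac{5\Lambda}\gamma(a_k-a_{k+1})+2\kappa b_k .
\]
Add $\kappa^2b_{k+1}\le\kappa b_k$, and use \eqref{eq:high} together with $6\le5\Lambda/\gamma$. This yields
\[
\kappa^2(a_{k+1}+b_{k+1})\le\frac{5\Lambda}\gamma\big[(a_k+b_k)-(a_{k+1}+b_{k+1})\big].
\]
Finally, $b_0\le e_0$ by \eqref{eq:coercive}, and the estimate follows by induction.
\end{proof}

\section{Examples}\label{sec:examples}

Three exact examples show that the step bound, the set of initial data, and the step count are sharp.

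\begin{example}[The step bound]
Let $\tau_n=\tau>2/\ell$ and $\sigma^2=1-2/(\tau\ell)$. The sequence
\[
U_n=\big((-1)^n\sigma v_1,v_2,\dots,v_N\big),\qquad W_n=\hat U_{n+1}=U_n,
\]
solves \eqref{eq:scheme}, because $\A_{U_n}=0$ and $1+\tau\lambda_1(1-\sigma^2)=-1$. It is a full-rank trajectory with $\|V_*^\top U_0\|^2>N-1$, yet it neither converges nor approaches $[V_*]$. So the constant $2$ cannot be increased in Theorem \ref{thm:main}(i), for any $H$.

It cannot be increased in part (ii) either. Take $N=1$ and $\lambda_2>0$. By the inverse function theorem, \eqref{eq:scheme} defines a smooth map near $0$ that fixes $0$ and has derivative $(I+\tau H)^{-1}$ there. This matrix has spectral norm less than one. Hence every sufficiently small $U_0$ has a trajectory that tends to $0$.
\end{example}

\begin{example}[The initial data]
Let $N=1$, $H=\diag(-1,1)$, and $\tau_n=\tau>0$. With $\sigma^2=1+2/\tau$, the sequence $U_n=W_n=(-1)^n\sigma v_2$ solves \eqref{eq:scheme}. At both points $\pm\sigma v_2$ we have $p'=\diag(-2\sigma^2,0)$ and $q'=\diag(\sigma^2-1,1-3\sigma^2)$. Near this cycle the scheme therefore defines a smooth map, whose derivative on the cycle is
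\[
(I+\tau q')^{-1}\big(I-\tfrac\tau2p'\big)\big(I+\tfrac\tau2p'\big)^{-1}
=\diag\Big(-\frac{3+\tau}{3+3\tau},\,-\frac1{5+2\tau}\Big).
\]
Both entries have modulus less than one, so the cycle attracts an open set, however small $\tau$ is. Thus $\D$ cannot be replaced by the whole space for general indefinite $H$.
\end{example}

\begin{example}[The number of steps]
Fix $i>N$ and steps $\tau_0,\dots,\tau_{n-1}$. Put $\beta=\lambda_i-\lambda_N$ and
\[
U_0=(v_1,\dots,v_{N-1},\,v_N\cos\vartheta+v_i\sin\vartheta).
\]
Look for midpoints $W_k=(v_1,\dots,v_{N-1},w)$ with $w\in\operatorname{span}\{v_N,v_i\}$. The predictor becomes an equation in this plane, with Jacobian $\diag(1,1+\tau_k\beta/2)$ at $w=v_N$. For small $\vartheta$ it has a solution near $v_N$, and $U_{k+1}=\hat U_{k+1}$ solves the corrector equation. The energy error is $\beta/2$ times the square of the $v_i$ component of the last column. Hence
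\begin{equation}\label{eq:lower}
\lim_{\vartheta\to0}\frac{e_n}{e_0}=\prod_{k<n}\Big(\frac{1-\tau_k\beta/2}{1+\tau_k\beta/2}\Big)^2 .
\end{equation}
Under (R2), the product is at least $((\Gamma-\beta)/(\Gamma+\beta))^{2n}$. Taking $i=N+1$ shows that, for a fixed gap and large $\Gamma$, the steps allowed in \cite{WZ} require $n$ of order at least $\Gamma\log(1/\varepsilon)$.

For arbitrary steps we use the classical averaging bound for Zolotarev's problem (see \cite{BT} for background). Let $\beta_-=\lambda_{N+1}-\lambda_N<\beta_+=\lambda_{\max}-\lambda_N$. Since
\[
\int_0^\infty\log\Big|\frac{1+t}{1-t}\Big|\,\frac{dt}t=\frac{\pi^2}2
\]
and the integrand is nonnegative, averaging the logarithm of \eqref{eq:lower} against $d\beta/\beta$ gives a $\beta\in[\beta_-,\beta_+]$ at which the product is at least $\exp(-\pi^2n/\log(\beta_+/\beta_-))$.

Now suppose the steps guarantee $e_n\le\varepsilon e_0$ for data near $V_*$, for all operators with the given $\lambda_1,\dots,\lambda_{N+1}$ and $\lambda_{\max}$. One such operator has the eigenvalue $\lambda_N+\beta$. Therefore
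\[
n\ge\pi^{-2}\log(\beta_+/\beta_-)\log(1/\varepsilon),
\]
which matches the dependence on $\lambda_{\max}$ and $\varepsilon$ in Theorem \ref{thm:cyclic}.
\end{example}

\section{Concluding remarks}\label{sec:concl}

The scheme of \cite{WZ} needs neither a good initial guess nor a CFL condition. Below the sharp step bound $2/|\lambda_1|$, it reaches the target eigenspace from almost every admissible initial value. With cyclic steps, its step count depends only logarithmically on the mesh size.

All results concern exact solutions of \eqref{eq:scheme}, as does \cite[Theorem 4.5]{WZ}, and they count time steps rather than the work of solving the implicit equations. They do not cover the truncated inner iterations used in the experiments of \cite{WZ}. We have also not treated the borderline case $\sup_n\tau_n=2/|\lambda_1|$, or optimized the dependence of \eqref{eq:delta} on $s_0$.

\appendix
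\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Write $\tau=\tau_n$ and $M=N\ell+2e_n$, so that $\tau M\le\kappa/5$. By \eqref{eq:coercive}, \eqref{eq:mid}, and \eqref{eq:decay}, the bound
\begin{equation}\label{eq:M}
\tr\big(V^\top(H_++\ell I)V\big)\le M
\end{equation}
holds for every midpoint $V=W_n$ and every corrector $V=U_{n+1}\in\B_1$. Moreover, $W_n^\top W_n\ge\frac\kappa2I_N$.

Let $W,W'$ be two midpoints and $\omega=W-W'$. Put $K=H+\ell I\ge0$, $G=W^\top W$, and $R=W^\top KW$, and define $G',R'$ likewise. Since $p(W)=KWG-WR$,
\[
0=\omega+\tfrac\tau2\big[K\omega G+KW'(G-G')-\omega R-W'(R-R')\big].
\]
With $a=\|K^{1/2}\omega\|$ and $b=\|\omega\|$, we have $\|G-G'\|\le2b$ and, by \eqref{eq:M}, $\|R-R'\|\le2\sqrt M\,a$. Taking the inner product with $\omega$ gives
\[
0\ge b^2+\tfrac\tau2\big[\tfrac\kappa2a^2-4\sqrt M\,ab-Mb^2\big]\ge\Big(1-\frac{9\tau M}{2\kappa}\Big)b^2 .
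\]
Hence $W=W'$.

Let $U,U'\in\B_1$ be two correctors, with rows $u_i^\top,u_i'^\top$ and with $D=I_N-U^\top U$, $D'=I_N-U'^\top U'$. Then
\[
(I_N+\tau\lambda_iD)(u_i-u_i')=\tau\lambda_i(D'-D)u_i',\qquad I_N+\tau\lambda_iD\ge\tfrac12I_N .
\]
Thus $|u_i-u_i'|\le2\tau|\lambda_i|\,\|D-D'\|\,|u_i'|$. By \eqref{eq:M} and $|H|\le H_++\ell I$,
\[
\|D-D'\|\le\sum_i|u_i-u_i'|\,(|u_i|+|u_i'|)\le4\tau M\|D-D'\| .
\]
Since $4\tau M<1$, we get $D=D'$ and then $U=U'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loj}]
Let $X=UU^\top$. The singular value decomposition shows that
\[
\mathcal R(U)=\sum_{i,j}(\lambda_i-\lambda_j)^2X_{ij}^2+\tr\big(H^2|X-X^2|\big).
\]
Let $P$ be the spectral projector of $H$ for an eigenvalue $\lambda\ne0$, and let $X_\lambda=PXP$, regarded as an operator on the range of $P$. Then
\[
X_\lambda-X_\lambda^2=P(X-X^2)P+PX(I-P)XP .
\]
The first term has spectral norm at most $\tr(P|X-X^2|)\le\lambda^{-2}\mathcal R(U)$. The second has spectral norm at most $\|(I-P)XP\|^2\le d^{-2}\mathcal R(U)$, where $d$ is the least distance between distinct eigenvalues of $H$. Every real $t$ satisfies $\dist(t,\{0,1\})\le2|t-t^2|$. Therefore $\tr X_\lambda$ lies within $C\mathcal R(U)$ of an integer between $0$ and $\operatorname{rank}P$. Since $2E(U)=\sum_{\lambda\ne0}\lambda\tr X_\lambda$, we obtain $\dist(E(U),\mathcal C)\le C\mathcal R(U)$.

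If $U\in\B_1$, then $F(U)=E(U)$. Otherwise $\lambda_{\max}<0$, and $(t-1)_+\le|t-t^2|$ gives
\[
0\le F(U)-E(U)\le\ell\tr|X-X^2|\le\ell\lambda_{\max}^{-2}\mathcal R(U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The matrix $\bar X=\bar U\bar U^\top$ commutes with $H$ and has rank at most $N$. Choose an orthonormal basis $y_1,\dots,y_m$ with $Hy_i=\mu_iy_i$, $\bar Xy_i=g_iy_i$, and $g_i=0$ for $i>N$. With $\sigma_i=\sqrt{g_i}$, there is an orthonormal basis $x_1,\dots,x_N$ of $\R^N$ such that $\bar U=\sum_{j\le N}\sigma_jy_jx_j^\top$. The condition $q(\bar U)=0$ means that
\begin{equation}\label{eq:crit}
\mu_i\sigma_i(1-g_i)=0\qquad\text{for all }i .
\end{equation}
We have $0\le g_i\le1$, either because $\bar U\in\B_1$, or by \eqref{eq:crit} when $\lambda_{\max}<0$. Also $\mu_ig_i\le\nu$ for all $i$.

For a direction $z=\sum_{i,j}z_{ij}y_ix_j^\top$, differentiation gives
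\begin{align*}
(p'(\bar U)z)_{ij}&=(\mu_i-\mu_j)\big(g_jz_{ij}+\sigma_i\sigma_jz_{ji}\big),\\
(q'(\bar U)z)_{ij}&=\mu_i\big((1-g_i-g_j)z_{ij}-\sigma_i\sigma_jz_{ji}\big),
\end{align*}
where the terms with $z_{ji}$ are absent for $i>N$. Both maps are block diagonal, with blocks of three types.

\emph{Type 1: $g_ig_j=0$.} The coordinate $z_{ij}$ forms a block by itself, with
\[
\alpha=\mu_i(1-g_i-g_j)\ge-\ell,\qquad \beta=(\mu_i-\mu_j)g_j .
\]
If $g_j=0$, then $\beta=0$. If $g_i=0$, then \eqref{eq:crit} gives $\alpha\beta=\mu_i^2g_j(1-g_j)\ge0$.

\emph{Type 2: $i=j$ and $g_i>0$.} Here $\mu_i=\mu_ig_i\le\nu$ by \eqref{eq:crit}. The block is scalar, with $\beta=0$ and $\alpha=\mu_i(1-3g_i)=-2\mu_i\ge-2\nu$.

\emph{Type 3: $i\ne j$ and $g_ig_j>0$.} The pair $(z_{ij},z_{ji})$ forms a block. By \eqref{eq:crit}, both maps annihilate the nonzero vector $(\sigma_i,-\sigma_j)$. In a basis that starts with this vector, both blocks are upper triangular with first diagonal entry zero. The second diagonal entries are the traces:
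\[
\alpha=(\mu_i+\mu_j)(1-g_i-g_j)=-\mu_ig_j-\mu_jg_i,\qquad \beta=(\mu_i-\mu_j)(g_j-g_i).
\]
As in Type 2, $\mu_i,\mu_j\le\nu$, so $\alpha\ge-2\nu$. Using \eqref{eq:crit} again,
\[
\alpha\beta=(\mu_i^2-\mu_j^2)\big(g_j(1-g_j)-g_i(1-g_i)\big)=\mu_i^2g_j(1-g_j)+\mu_j^2g_i(1-g_i)\ge0 .
\]

Finally, let $\bar U\notin[V_*]$. Exactly $N$ indices satisfy $\mu_i\le\lambda_N$, and for these $g_i\in\{0,1\}$ by \eqref{eq:crit}. If all of them had $g_i=1$, the rank bound would give $\bar X=V_*V_*^\top$, that is, $\bar U\in[V_*]$. So there is an $i$ with $\mu_i\le\lambda_N$ and $g_i=0$. At most $N-1$ indices $j$ then satisfy both $\mu_j\le\lambda_N$ and $g_j>0$. Hence some $j\le N$ has $g_j=0$ or $\mu_j\ge\lambda_{N+1}$. The Type 1 block $(i,j)$ has
\[
\alpha+\beta=\mu_i(1-g_j)+(\mu_i-\mu_j)g_j\le-\gamma<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Call an index $k$ \emph{unstable} if $\alpha_k+\beta_k<0$. By Lemma \ref{lem:lin}, unstable indices exist and satisfy $\alpha_k,\beta_k\le0$, while all other indices satisfy $\alpha_k,\beta_k\ge0$. There are $c>0$ and $n_*$ such that
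\begin{equation}\label{eq:expand}
|1+\tau_n\alpha_k|\cdot\frac{|1+\tau_n\beta_k/2|}{1-\tau_n\beta_k/2}\le1-c\tau_n
\qquad\text{for unstable }k\text{ and }n\ge n_* .
\end{equation}
Indeed, $\tau_n\le\bar\tau$, and $\tau_n|\alpha_k|$ eventually stays below a number less than $2$. So both factors are at most one, the first is at most $1-c\tau_n$ if $\alpha_k<0$, and the second is at most $1-c\tau_n$ if $\beta_k<0$.

Let $\eta\in(0,1]$, to be fixed below. Denote the coordinates of $z$ in the triangularizing basis by $z^k$, and put $|z|_\infty=\max_k|z^k|$. Rescaling the basis vectors makes the off-diagonal entries of both derivatives as small as we like. We can therefore choose the basis and an open ball $\mathcal U$ around $\bar U$ so that, for all $V,V'\in\mathcal U$ and all $k$,
\begin{align*}
\big|(p(V)-p(V'))^k-\beta_k(V-V')^k\big|&\le\eta|V-V'|_\infty,\\
\big|(q(V)-q(V'))^k-\alpha_k(V-V')^k\big|&\le\eta|V-V'|_\infty .
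\end{align*}

Fix $n_0\ge n_*$. Call a trajectory \emph{trapped} if $U_n,W_n\in\mathcal U$ for all $n\ge n_0$. For two trapped trajectories and $n\ge n_0$, set
\[
\xi_n=U_n-U_n',\qquad \omega=W_n-W_n',\qquad M_n=\max\{|\xi_n|_\infty,|\xi_{n+1}|_\infty\}.
\]
With $\tau=\tau_n$, the scheme gives
\[
\xi_n^k=\big(1+\tfrac\tau2\beta_k\big)\omega^k+\tfrac\tau2\epsilon_1,\qquad
(1+\tau\alpha_k)\xi_{n+1}^k+\tau\epsilon_2=\big(1-\tfrac\tau2\beta_k\big)\omega^k-\tfrac\tau2\epsilon_1,
\]
where $|\epsilon_1|\le\eta|\omega|_\infty$ and $|\epsilon_2|\le\eta M_n$. Adding these equations shows that $|\omega|_\infty\le CM_n$. Eliminating $\omega^k$ gives
\[
\big|\big(1+\tfrac\tau2\beta_k\big)(1+\tau\alpha_k)\xi_{n+1}^k-\big(1-\tfrac\tau2\beta_k\big)\xi_n^k\big|
=\tau\big|\epsilon_1+\big(1+\tfrac\tau2\beta_k\big)\epsilon_2\big|\le C\eta\tau M_n .
\]
Here $C$ depends only on $\bar\tau$ and the numbers $\alpha_k,\beta_k$. We fix $\eta$ so that $C\eta\le c/4$.

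Let $a_n$ be the maximum of $|\xi_n^k|$ over unstable $k$, and $b_n$ the maximum over the other indices (zero if there are none). The last estimate and \eqref{eq:expand} yield
\[
b_{n+1}\le b_n+\tfrac c4\tau_nM_n,\qquad a_n\le(1-c\tau_n)a_{n+1}+\tfrac c4\tau_nM_n .
\]
Suppose that $a_n>b_n$. Then
\[
\max\{a_n,b_n,b_{n+1}\}\le a_n+\tfrac c4\tau_nM_n\le\big(1-\tfrac c2\tau_n\big)M_n<M_n .
\]
Hence $M_n=a_{n+1}>b_{n+1}$ and $a_{n+1}\ge\exp(c\tau_n/2)a_n$. By induction $a_n\to\infty$, which is impossible in the bounded set $\mathcal U$. Thus $a_{n_0}\le b_{n_0}$ for any two trapped trajectories. Their values at time $n_0$ therefore lie on a Lipschitz graph over a subset of a proper subspace, and so form a null set.

To return to time zero, let $\phi_n^\pm=\mathrm{id}\pm\frac{\tau_n}2p$ and $\psi_{\tau_n}=\mathrm{id}+\tau_nq$. If $U_{n+1}$ lies in a null set $\mathcal Z$, then
\[
U_n\in\phi_n^+\big((\phi_n^-)^{-1}(\psi_{\tau_n}(\mathcal Z))\big).
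\]
Polynomial maps of $\R^{m\times N}$ send null sets to null sets. The Jacobian determinant of $\phi_n^-$ is a polynomial that equals one at the origin. So $\phi_n^-$ is a local diffeomorphism outside a null set, and preimages of null sets under $\phi_n^-$ are null. After $n_0$ such steps, we see that the initial values of trapped trajectories form a null set.

Finally, $\tau_n\rho_n\to0$ along every trajectory, by \eqref{eq:decay} and \eqref{eq:tau}. Hence $W_n-U_{n+1}\to0$ by \eqref{eq:steps}, and a trajectory with a limit in $\mathcal U$ is trapped for some $n_0$. Taking the union over $n_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
(a) Apply \eqref{eq:f} to the indicator function of $(-\infty,\lambda_N]$. This function is nonincreasing, so $\|V_*^\top U_n\|\le\|V_*^\top\hat U_{n+1}\|$. In \eqref{eq:entry} we have $|1+\tau_n\lambda_id_j|\le1$ for $i\le N$, so $\|V_*^\top\hat U_{n+1}\|\le\|V_*^\top U_{n+1}\|$. The singular values of $V_*^\top U_n$ are at most one. Hence $s_n\ge\|V_*^\top U_n\|^2-(N-1)\ge\kappa$.

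(b) We first prove that
\begin{equation}\label{eq:logistic}
s_{n+1}-s_n\ge2\gamma\tau_ns_{n+1}(1-s_{n+1})-21\ell\tau_n^2\rho_n .
\end{equation}
Write $X=X_{n+1}$, $Y=Y_n$, $s=s_{n+1}$, and $\tau=\tau_n$. Put $H^\flat=H-H_+$, so that $H\ge H^\flat$ and $\|H^\flat\|_2=\ell$. The number $s$ is the smallest eigenvalue of $V_*^\top XV_*$. So there is a unit vector $y$ in the range of $V_*$ such that $Xy=sy+z$ with $V_*^\top z=0$. Note that $Hy=H^\flat y$.

For the predictor,
\begin{align*}
|\hat U_{n+1}^\top y|^2-|U_n^\top y|^2&=-2\tau\,y^\top\A_{W_n}Yy
\ge2\tau\,y^\top(YH^\flat Y-H^\flat Y^2)y\\
&\ge2\tau\,y^\top(XH^\flat X-H^\flat X^2)y-8\tau\ell\|X-Y\| .
\end{align*}
For the corrector, $\hat U_{n+1}^\top y=U_{n+1}^\top y+\tau w$ with $w=D_{n+1}U_{n+1}^\top Hy$. Since $|w|\le\min\{\ell,\rho_n\}$,
\[
|U_{n+1}^\top y|^2-|\hat U_{n+1}^\top y|^2\ge-2\tau\,y^\top H^\flat(X-X^2)y-\ell\tau^2\rho_n .
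\]
We have $|U_{n+1}^\top y|^2=s$ and $|U_n^\top y|^2\ge s_n$. Adding the two estimates and using \eqref{eq:steps} and $8\sqrt6+1<21$, we get
\[
s-s_n\ge2\tau\,y^\top(XH^\flat X-H^\flat X)y-21\ell\tau^2\rho_n .
\]
Since $X^2\le X$, we have $|z|^2\le s-s^2$. Therefore
\begin{align*}
y^\top(XH^\flat X-H^\flat X)y&=-(s-s^2)\,y^\top Hy+z^\top H^\flat z\\
&\ge(s-s^2)\big(-\lambda_N+\min\{\lambda_{N+1},0\}\big)=\gamma s(1-s).
\end{align*}
This proves \eqref{eq:logistic}.

Suppose now that $n_1$ is the first index with $s_{n_1}<\kappa$. Since $s_0=4\kappa$, there is a last index $n_0<n_1$ with $s_{n_0}\ge2\kappa$. For $n_0\le n\le n_1-2$ we have $\kappa\le s_{n+1}<2\kappa\le\frac12$. For these $n$, the first term on the right of \eqref{eq:logistic} is at least $\gamma\kappa\tau_n$. For $n=n_1-1$ it is nonnegative. Young's inequality gives
\[
21\ell\tau_n^2\rho_n\le\gamma\kappa\tau_n+\frac{441\ell^2\delta^2}{4\gamma\kappa}\,\tau_n\rho_n^2 .
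\]
Moreover, $\gamma\delta\le\ell\delta\le1/72$, so \eqref{eq:decay} gives $\sum_n\tau_n\rho_n^2\le\frac43e_0$. Summing \eqref{eq:logistic} over $n_0\le n<n_1$ and inserting \eqref{eq:delta}, we find
\[
\kappa<s_{n_0}-s_{n_1}\le\gamma\kappa\delta+\frac{147\ell^2\delta^2e_0}{\gamma\kappa}\le\frac\kappa{72}+\frac{147}{324}\kappa<\kappa .
\]
This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:PL}]
Write $U=U_{n+1}$, $X=X_{n+1}$, $D=D_{n+1}$, and $T=X-X^2=UDU^\top\ge0$. Split $m\times m$ matrices into blocks of sizes $N$ and $m-N$, indicated by superscripts. The hypothesis gives $U^\top V_*V_*^\top U\ge\kappa I_N$. Hence $U^\top U\ge\kappa I_N$, $X^{11}\ge\kappa I$, and $X^{22}\le(1-\kappa)I$. It follows that
\begin{gather*}
\kappa(I-X^{11})\le X^{11}(I-X^{11})=T^{11}+X^{12}X^{21},\\
\kappa X^{22}\le X^{22}(I-X^{22})=T^{22}+X^{21}X^{12},\\
\kappa\tr D\le\tr T^{11}\le\tr T\le\tr D .
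\end{gather*}
Inserting these bounds into \eqref{eq:decomp} gives
\begin{equation}\label{eq:two}
2\kappa e_{n+1}\le\sum_{j\le N<i}(\lambda_i-\lambda_j)X_{ij}^2+\sum_i\big(|\lambda_i-\mu|+|\mu|\big)T_{ii}.
\end{equation}

For the second sum, note that $\sum_i\lambda_i^2T_{ii}=\|HUD^{1/2}\|^2\le\rho_n^2$. In particular, $\tr T\le\kappa^{-1}\tr T^{11}\le\rho_n^2/(\kappa\lambda_N^2)$. Since
\[
|\lambda_i-\mu|+|\mu|\le|\lambda_i|+2|\lambda_N|\le\frac{\lambda_i^2}{4|\lambda_N|}+3|\lambda_N|,
\]
the second sum is at most $4\rho_n^2/(\kappa\gamma)$.

In the first sum, consider the terms with $\lambda_i>\Lambda$. For these, $\lambda_i-\lambda_j\le2\lambda_i$ and $\sum_jX_{ij}^2\le X_{ii}$. They contribute at most $4E_\Lambda(U)$.

The remaining terms define a seminorm on symmetric matrices,
\[
\|S\|_*^2=\sum_{j\le N<i,\ \lambda_i\le\Lambda}(\lambda_i-\lambda_j)S_{ij}^2 .
\]
Its weights lie between $\gamma$ and $\Gamma'=\min\{\Gamma,2\Lambda\}$. By the definition of $\rho_n$ and by \eqref{eq:steps},
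\[
\|Y_n\|_*^2\le\frac{\|\A_{W_n}\|^2}{2\gamma}\le\frac{\rho_n^2}\gamma,\qquad
\|X-Y_n\|_*^2\le\frac{\Gamma'}2\|X-Y_n\|^2\le3\Gamma'\tau_n^2\rho_n^2 .
\]
The triangle and Cauchy--Schwarz inequalities give $\|X\|_*^2\le4(\gamma^{-1}+\Gamma'\tau_n^2)\rho_n^2$. We insert the three estimates into \eqref{eq:two}, multiply by $\kappa/2$, and use $\kappa\le1$ to obtain the claim.
\end{proof}

\end{document}
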